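\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}{\partial}
\newcommand{\xt}{\tilde{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{A Converse Backstepping Theorem for Single-Input Nonlinear Systems
with a Time-Varying Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the strict feedback structure is forced by the goal of
arbitrarily fast tracking. The plants are smooth, affine in a single input,
have a nonvanishing input vector field, and depend on a scheduling variable.
We call a plant trackable if, along every smooth schedule and trajectory,
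small state errors can be reduced by any factor in any time while staying
small. The input may be arbitrarily large and may use the exact model and the
future of the schedule. We prove that trackability forces a controllability
rank condition on an open dense set, and that under this rank condition it is
equivalent to two Lie bracket conditions. These give local triangular
coordinates, common to all values of the scheduling variable, in dimension at
most three. In every higher dimension they also admit plants that are not
feedback linearizable. Under the same conditions, a local backstepping law
that does not measure the schedule achieves any decay rate, with an
$\mathcal{L}_\infty$ bound on the transient. Finally, if a strict feedback
system is interpolated with other systems using arbitrary positive convex
weights, the result is trackable exactly when all of them are triangular in
the same coordinates, with no gain of opposite sign.
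\end{abstract}

\section{Introduction}

Backstepping has shaped nonlinear adaptive control for more than three decades
\cite{KKK}. Ord\'o\~nez and Passino \cite{OP} carried it over to plants with a
time-varying structure, obtained by interpolating strict feedback ``pieces''
with weights that depend on a scheduling variable. Their design aims at a
decay rate as large, and a residual error as small, as the designer wishes,
together with a bound on the transient. They presented their class as the most
general one treated by adaptive backstepping at the time. Later work has
greatly reduced the knowledge needed about the plant and its variation (e.g.,
\cite{BR,CA,KAK}), but has kept the triangular structure. These results give
sufficient conditions. They leave open whether the structure is a convenience
of the method or a consequence of the control objective.

Converse results are available for linear plants: \cite{Wei} characterizes the
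patterns of independent uncertainties that allow quadratic stabilization, and
\cite{PAG} characterizes fixed-time stabilizability of discrete-time switched
systems. For nonlinear plants, strict feedback form and feedback
linearizability are known to suffice for exponential tracking of all
trajectories \cite{ZT,MS}. The closest necessary condition we know concerns
the dual problem: single-output systems that are observable for every input
are triangular on an open dense set \cite{GB,GK}. The proof in \cite{GK}
constructs an input along which the linearization degenerates, and we borrow
this idea. For our problem it is only a first step, because a plant may be
locally controllable when its linearization is not. Nor does a definite
quadratic term of generalized Legendre--Clebsch type \cite{Krener} settle the
matter, since a cubic term may overcome it \cite{Suss}. Accordingly, the
obstructions to local controllability at an equilibrium in \cite{BM1,BM2}
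require, beyond the lowest order, inputs that are small in a Sobolev norm or
further conditions on higher brackets.

In this paper we give a necessary and sufficient condition for arbitrarily
fast local tracking of all trajectories of a single-input scheduled plant,
under a rank condition that we show to be necessary on an open dense set
(Theorem~\ref{th:main}). The necessity holds for all inputs that keep the
error small. It assumes no causality, no bound on the input, no linear bound
on the overshoot and no growth condition on the plant. Conversely, every plant
that passes the test can be controlled locally by a backstepping law that uses
one nominal model and does not measure the schedule (Theorem~\ref{th:perf}).
The resulting class is strictly larger than the triangular one from dimension
four on. However, if one piece is in strict feedback form and all positive
convex weights may occur, then triangularity of every other piece and the
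nonvanishing of the interpolated gains, both assumed in \cite{OP}, are
necessary (Theorem~\ref{th:max}). To our knowledge these characterizations are
new.

\section{Converse Backstepping}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,v)+g(x,v)u,\qquad x\in X,\quad v\in V,\quad u\in\R,
\end{equation}
where $X\subset\R^n$ is open, $V\subset\R^q$ is open and connected, and $f,g$
are smooth ($C^\infty$). We assume throughout that $g(x,v)\ne0$. An
interpolation of $R$ pieces is the case
\begin{equation}\label{mix}
f(x,v)=\sum_{j=1}^R\rho_j(v)f^j(x),\qquad
g(x,v)=\sum_{j=1}^R\rho_j(v)g^j(x).
\end{equation}

A \emph{reference} is a smooth solution $(x_r,u_r,v)$ of \eqref{plant} on an
interval $[t_1,t_2]$ with $t_1<t_2$. For another solution $x$ with the same
schedule $v$ we write $\xt=x-x_r$. The plant is \emph{trackable} if for every
reference and every $\eps>0$ there is $\delta>0$ such that, whenever
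$|\xt(t_1)|\le\delta$, some integrable input gives
\begin{equation}\label{track}
\max_{t_1\le t\le t_2}|\xt(t)|\le\eps,\qquad
|\xt(t_2)|\le\eps\,|\xt(t_1)|.
\end{equation}
Since the interval may be arbitrarily short, this is a local, full-state form
of the design goal of \cite{OP}. It does not restrict how the input is
produced, so a necessary condition for it applies to adaptive, discontinuous,
oscillatory and noncausal controllers alike. Trackability passes to open
subsets of $X$ and $V$, and to subfamilies of schedules.

We use the bracket $[Y,Z]=(\p_xZ)Y-(\p_xY)Z$, write $YS$ for the derivative of
a function $S$ along $Y$, and put $\p_i=\p/\p x_i$. With $v$ frozen, let
\[
e_1=g,\qquad e_{k+1}=[e_k,f],\qquad \F_k(x,v)=\spn\{e_1,\dots,e_k\}.
\]
The point $(x,v)$ is \emph{regular} if $\F_n(x,v)=\R^n$. We say that the plant
is in \emph{triangular form} if
\begin{equation}\label{tri}
\dot x_i=f_i(x_1,\dots,x_{i+1},v)\quad(i<n),\qquad
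\dot x_n=f_n(x,v)+g_n(x,v)u,
\end{equation}
with $\p_{i+1}f_i\ne0$. Strict feedback form is the case where $f_i$ is affine
in $x_{i+1}$. For \eqref{tri} every point is regular, and $\F_k$ equals
$\mathcal H_k=\spn\{\p_{n-k+1},\dots,\p_n\}$.

\subsection{Converse Theorem}

We state the main result and then prove it. The letters $c$ and $C$ denote
positive constants that may change from line to line.

\begin{theorem}\label{th:main}
If \eqref{plant} is trackable, then its regular points form an open dense
subset of $X\times V$. If every point of $X\times V$ is regular, the following
are equivalent.
\begin{enumerate}
\item[(a)] The plant is trackable.
\item[(b)] For $k=1,\dots,n$, the space $\F_k(x,v)$ does not depend on $v$,
and $[e_1,e_k]\in\F_k$.
\item[(c)] For every reference there is $C$ such that every sufficiently small
initial error can be steered to $\xt(t_2)=0$ with
$|\xt(t)|+|u(t)-u_r(t)|\le C|\xt(t_1)|$ on $[t_1,t_2]$.
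\end{enumerate}
\end{theorem}

The proof uses three lemmas. In the first two a smooth schedule is fixed, so
that the plant reads
\begin{equation}\label{tv}
\dot x=f(t,x)+g(t,x)u.
\end{equation}
Put $\D Y=\p_tY+[f,Y]$, and define vector fields $g_1=g$, $g_{k+1}=\D g_k$.
Adjoin to \eqref{tv} the equation $\dot p=-p\,\p_x(f+ug)$ for a row vector
$p$. Differentiation of functions of $(t,x,p)$ along solutions is then an
operator $L_0+uL_1$, and the functions $h_k=pg_k$ satisfy
\[
L_0h_k=h_{k+1},\qquad L_1h_k=p[g_1,g_k].
\]
Let $I_k$ be the ideal generated by $h_1,\dots,h_k$ among smooth functions
near a given point $(t_0,x_0,p_0)$, with $I_0=0$. Note that
$L_0I_k\subset I_{k+1}$.

\begin{lemma}\label{le:obs}
Suppose that, for some $K\ge2$,
\begin{equation}\label{H}
L_1h_k\in I_k\quad(k<K),\qquad
h_1=\dots=h_K=0\ \text{ and }\ L_1h_K\ne0\ \text{ at }(t_0,x_0,p_0),
\end{equation}
and that $g_1,\dots,g_{\lceil K/2\rceil}$ are independent at $(t_0,x_0)$. Then
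\eqref{tv} is not trackable.
\end{lemma}

\begin{proof}
We will find a reference, and a $C^1$ function $\Psi$ that vanishes at
$x_r(t_2)$ with nonzero gradient, such that every solution uniformly close
enough to the reference satisfies
\begin{equation}\label{barrier}
\Psi(x(t_2))\ge-C|\xt(t_1)|.
\end{equation}
If $\xt(t_2)$ is a small positive multiple of $-\nabla\Psi$, this gives
$|\xt(t_1)|\ge c|\xt(t_2)|$, so the time-reversed system is not trackable.
Time reversal replaces $g_k(t,x)$ by $(-1)^{k-1}g_k(-t,x)$ and preserves the
hypotheses. Hence it is enough to prove \eqref{barrier}. We take $t_0=0$, and
note that $p_0$ may be replaced by $-p_0$.

\emph{Step 1: a singular trajectory.} Start at $(0,x_0,p_0)$ and apply
$u=-h_{K+1}/L_1h_K$. Then $\dot h_K=0$, and by \eqref{H} the functions
$h_1,\dots,h_K$ satisfy a homogeneous linear system. They therefore vanish
along this trajectory, on a short interval $[0,T]$. Choose time-dependent
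local coordinates $(y,w)\in\R^{n-1}\times\R$ in which $g=\p_w$ and the
trajectory stays at the origin. Then $\dot y=F(t,y,w)$ with $F(t,0,0)=0$. The
$w$-component of the covector is $h_1=0$. From now on $p$ denotes its
$y$-component, which is nonzero and satisfies $\dot p=-pF_y$ and $pF_w=0$.

If $K=2$, then $pF_{ww}=-L_1h_2$, and we may take this to be positive. For any
solution near the origin, with the same $p(t)$, Taylor's formula and
Gronwall's inequality give
\[
\frac{d}{dt}(py)\ge cw^2-C|y|^2,\qquad
|y(t)|^2\le C\Big(|y(0)|^2+T\int_0^Tw^2\Big).
\]
For small $T$ it follows that $p(T)y(T)\ge-C|y(0)|$, which is \eqref{barrier}.
Assume from now on that $K\ge3$.

\emph{Step 2: a normal form.} The hypotheses are preserved by a feedback
$(f,g)\mapsto(f+\alpha g,\beta g)$, $\beta\ne0$. Indeed, up to multiples of
$h_1$, the new operators are $L_0'=L_0+\alpha L_1$ and $L_1'=\beta L_1$. Since
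$L_1I_k\subset I_k$ for $k<K$, induction gives
\[
h_k'\equiv\beta h_k\pmod{I_{k-1}},\qquad
L_1'h_k'\equiv\beta^2L_1h_k\pmod{I_k},\qquad k\le K.
\]
Differentiating the first relation with respect to the covector shows that
independence is preserved as well. The trajectory of Step 1 and its covector
are unaffected, because $h_1=0$ there.

The relation $L_1h_2\in I_2$ says that, at each nearby $(t,x)$, an open subset
of the annihilator of $g_1,g_2$ annihilates $[g_1,g_2]$. Hence
$[g_1,g_2]\in\spn\{g_1,g_2\}$; that is, $F_{ww}$ is parallel to $F_w\ne0$. It
follows that $F=F(t,y,0)+a(t,y,w)F_w(t,y,0)$ with $a_w\ne0$. Use $a$ as a
coordinate in place of $w$, remove $F(t,y,0)$ by means of its flow, and apply
a feedback. The system becomes
\begin{equation}\label{nf}
\dot y=aG(t,y),\qquad\dot a=u.
\end{equation}
The singular trajectory is $y=0$, $a=0$, and its covector is a constant, again
called $p_0$.

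Let $b_k=p\,\p_t^kG$ and $d_k=p[G,\p_t^kG]$, let $J_k$ be the ideal generated
by $b_0,\dots,b_k$ near $(0,0,p_0)$, and put $N=K-2$. Since
$b_0(t,0,p_0)\equiv0$, every $b_k$ vanishes at $(t,0,p_0)$. For \eqref{nf} we
have $L_1=\p_a$ and $g_{k+2}=-(\p_t+a\ad_G)^kG$. Thus, at $a=0$,
\[
h_{k+2}=-b_k,\qquad L_1h_{k+3}=-\sum_{i=0}^k\p_t^{k-i}d_i.
\]
Restrict \eqref{H} to $a=h_1=0$ and use $\p_tJ_k\subset J_{k+1}$. By
induction, for small $T$,
\begin{equation}\label{dk}
d_k\in J_{k+1}\quad(k\le N-2),\qquad
\gamma(t):=d_{N-1}(t,0,p_0)\ne0\quad(0\le t\le T).
\end{equation}
Put $Q(t)=G(t,0)$, $P(t)=p_0\p_yG(t,0)$ and $\kappa(s,t)=P(t)Q(s)-P(s)Q(t)$.
Then $\p_t^k\kappa(s,t)|_{t=s}=d_k(s,0,p_0)$, so
\begin{equation}\label{kernel}
\kappa(s,t)=\bar\gamma(s,t)\frac{(t-s)^{N-1}}{(N-1)!},\qquad
\bar\gamma\text{ smooth},\quad\bar\gamma(t,t)=\gamma(t).
\end{equation}
Since $\kappa$ is antisymmetric, $N$ is even; write $N=2m$. Choose the sign of
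$p_0$ so that $(-1)^m\gamma\ge\gamma_0>0$. The independence hypothesis says
that $Q,\dot Q,\dots,Q^{(m-1)}$ are independent.

\emph{Step 3: the second variation.} For bounded measurable $\alpha$, let
$\xi(t)=\int_0^tQ\alpha$ and
\[
\mathcal J(\alpha)=\int_0^T\alpha P\xi\,dt+M|\xi(T)|^2 .
\]
Let $\alpha_j$ be the $j$-fold integral of $\alpha$ from $0$, and let
$A=\|\alpha_m\|_{L^2(0,T)}$. We claim that $T$ and $M$ can be chosen so that
\begin{equation}\label{coer}
\mathcal J(\alpha)\ge\gamma_0A^2/4 .
\end{equation}
The computation is an iterated Goh transformation \cite{Goh}, and its
constants do not depend on small $T$. With
$B(t)=\int_0^t\kappa(s,t)\alpha(s)\,ds$ we have
\[
2\int_0^T\alpha P\xi=\int_0^T\alpha B+\Big(\int_0^TP\alpha\Big)\xi(T).
\]
By \eqref{kernel}, integration by parts gives
$B(t)=(-1)^m\int_0^t\p_s^m\kappa(s,t)\alpha_m(s)\,ds$. Hence
$|B^{(j)}|\le C\sqrt TA$ for $j<m$, and
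$|B^{(m)}-\gamma\alpha_m|\le C\sqrt TA$. Let
$E=|(\alpha_1(T),\dots,\alpha_m(T))|$. Integrating by parts $m$ times, we find
\begin{gather*}
\int_0^T\alpha B\ge(\gamma_0-CT)A^2-C\sqrt TAE,\qquad
\Big|\int_0^TP\alpha\Big|\le C(E+\sqrt TA),\\
\Big|\xi(T)-\sum_{j=0}^{m-1}(-1)^j\alpha_{j+1}(T)Q^{(j)}(T)\Big|
\le C\sqrt TA.
\end{gather*}
By independence, the last estimate gives $E\le C(|\xi(T)|+\sqrt TA)$.
Therefore $\mathcal J\ge(\gamma_0/2-CT)A^2+(M-C)|\xi(T)|^2$, which proves the
claim. We now fix $T$ and $M$.

\emph{Step 4: an auxiliary optimal control problem.} The bound \eqref{coer} is
too weak to dominate the cubic terms directly. We will instead take the
reference from an exact minimizer. For small $\eta>0$, minimize
\[
\Gamma=p_0y(T)+M|y(T)|^2\quad\text{subject to}\quad
\dot y=aG(t,y),\quad y(0)=0,\quad|a|\le\eta,
\]
over measurable $a$. A minimizer $a=\eta\alpha$ exists by weak$^*$
compactness, since the dynamics are affine in $a$. Uniformly in
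$|\alpha|\le1$, we have $y=\eta\xi+O(\eta^2)$ and
$\Gamma=\eta^2\mathcal J(\alpha)+O(\eta^3)$. The minimum is nonpositive, so
\eqref{coer} gives $A\to0$ as $\eta\to0$. Hence $\alpha\to0$ weak$^*$, and
$y=o(\eta)$ uniformly on $[0,T]$.

By Pontryagin's principle, the solution of $\dot p=-ap\,\p_yG$ with
$p(T)=p_0+2My(T)^\top$ satisfies $\alpha b_0=-|b_0|$ almost everywhere. Since
$\dot p=-\eta\alpha P+O(\eta^2)$, we also have $p-p_0=o(\eta)$ uniformly.
Thus $\beta_k(t)=b_k(t,y(t),p(t))/\eta$ tends to zero uniformly for
$k\le N$. From $\dot b_k=b_{k+1}+ad_k$ and \eqref{dk} we obtain, for small
$\eta$,
\begin{equation}\label{relay}
\begin{gathered}
|\dot\beta_k-\beta_{k+1}|\le C\eta\sum_{i\le k+1}|\beta_i|\quad(k\le N-2),\\
|\dot\beta_{N-1}|\le C,\qquad
(-1)^m\beta_0\dot\beta_{N-1}\le-\tfrac12\gamma_0|\beta_0|.
\end{gathered}
\end{equation}

\emph{Step 5: the minimizer contains a singular arc.} We claim that
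$\beta_0=\dots=\beta_{N-1}=0$ on $[T/3,2T/3]$ for small $\eta$. This is the
finite-time arrival familiar from Fuller's problem \cite{ZB}. We prove it by a
rescaling argument of the kind used in \cite{PQS}. Let
\[
\varrho(t)=\max_{0\le k<N}|\beta_k(t)|^{1/(N-k)},\qquad
\mu=\max_{[0,T]}\varrho\to0.
\]
Suppose that, along a sequence $\eta\to0$, we have $\varrho(t_\eta)>0$ for
some $t_\eta\in[T/3,2T/3]$. Let $s_\eta$ maximize
$\varrho(t)-\sqrt\mu\,|t-t_\eta|$ on $[0,T]$, and put $r=\varrho(s_\eta)$.
Then $0<r\le\mu$, $|s_\eta-t_\eta|\le\sqrt\mu$, and
$\varrho(t)\le r+\sqrt\mu\,|t-s_\eta|$. The functions
$\varphi_k(\tau)=r^{k-N}\beta_k(s_\eta+r\tau)$, $k<N$, are defined on
intervals that exhaust $\R$, and
\[
\max_k|\varphi_k(0)|=1,\qquad
|\varphi_k(\tau)|\le(1+\sqrt\mu\,|\tau|)^{N-k}.
\]
They also satisfy \eqref{relay}, because $r\le1$. Along a subsequence they
converge locally uniformly, and their derivatives converge weak$^*$ on compact
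intervals. The limit of $\varphi_0$ is a nonzero function $\varphi$ on $\R$
such that $\varphi,\dots,\varphi^{(N)}$ are bounded and
$(-1)^m\varphi\varphi^{(N)}\le-\gamma_0|\varphi|/2$ almost everywhere. The
bounded function
$\Lambda=\sum_{j=0}^{m-1}(-1)^{m-1-j}\varphi^{(j)}\varphi^{(N-1-j)}$ satisfies
\[
\Lambda'=(\varphi^{(m)})^2-(-1)^m\varphi\varphi^{(N)}\ge\gamma_0|\varphi|/2 .
\]
Hence $\varphi$ is integrable. By Barbalat's lemma,
$\varphi,\dots,\varphi^{(N-1)}$ tend to zero at $\pm\infty$, and so does
$\Lambda$. This forces $\varphi\equiv0$, a contradiction.

\emph{Step 6: conclusion.} On $[t_1,t_2]=[T/3,2T/3]$ we now have
$a=-b_N/d_{N-1}=o(\eta)$. This is a smooth function of $(t,y,p)$, so on this
interval the minimizer is a reference $(y_r,a_r)$ of \eqref{nf}. Fix $\eta$ so
small that $|a_r|\le\eta/2$. Let $\Psi(y)$ be the cost obtained by starting
from $y$ at time $t_2$ and applying the minimizing control, minus the minimal
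cost. Then $\Psi(y_r(t_2))=0$, and the gradient there is $p(t_2)\ne0$.

Let $(y,a)$ be a solution of \eqref{nf} on $[t_1,t_2]$ close to the reference,
so that $|a|\le\eta$. Let $\bar y$ be produced by the same $a$ from
$y_r(t_1)$. Optimality gives $\Psi(\bar y(t_2))\ge0$, and Gronwall's
inequality gives $|y(t_2)-\bar y(t_2)|\le C|y(t_1)-y_r(t_1)|$. This proves
\eqref{barrier}.
\end{proof}

\begin{lemma}\label{le:flag}
Let \eqref{tv} be trackable. Then $[g_1,g_k]\in\spn\{g_1,\dots,g_k\}$ wherever
$g_1,\dots,g_k$ are independent. Moreover, $g_1,\dots,g_n$ are independent on
a dense set of points $(t,x)$.
\end{lemma}

\begin{proof}
If the first claim fails, take the least such $k$, a point where it fails, and
a covector $p_0$ that annihilates $g_1,\dots,g_k$ but not $[g_1,g_k]$. Then
Lemma~\ref{le:obs} applies with $K=k$, a contradiction.

If the second claim fails, there are $k<n$ and an open set on which
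$E=\spn\{g_1,\dots,g_k\}$ has dimension $k$ and contains $g_{k+1}$. Brackets
with $\p_t+f$ and with $g_1$ preserve $E$. The vector fields with this
property form a Lie algebra, which therefore contains every $g_i$. So $E$ and
$\p_t+f$ span an involutive distribution of dimension at most $n$ in
$\R^{n+1}$. By Frobenius' theorem there is a local function $S(t,x)$, with
$\p_xS\ne0$, that is constant along every solution. For a short reference and
a small initial error along $\nabla_xS$, this gives
$|\xt(t_2)|\ge c|\xt(t_1)|$, contrary to \eqref{track}.
\end{proof}

The third lemma says that the schedule must not be able to cancel a gain.
Restrict $v$ to an open segment in $V$ with affine parameter $\sigma$, and let
$\sigma_i$ be the $i$th time derivative of $\sigma$. For $j\ge0$ put
$\nu=(\sigma_0,\dots,\sigma_{j-1})$; this list is empty if $j=0$.

\begin{lemma}\label{le:gain}
On a nonempty open set $\mathcal O$ of pairs $(x,\nu)$, let $Y_1,\dots,Y_l,Z$
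be smooth, independent vector fields in the $x$-directions, with $l\ge1$, and
put $E_i=\spn\{Y_1,\dots,Y_i\}$. Let $\theta$ be a smooth function on
$\mathcal O$, with values in the range of $\sigma$ if $j=0$. Suppose that for
every schedule, wherever $(x,\nu)\in\mathcal O$,
\begin{enumerate}
\item[(i)] $g$ is a multiple of $Y_1$, and for $i<l$, $\D Y_i$ is a nonzero
multiple of $Y_{i+1}$ modulo $E_i$;
\item[(ii)] $\D Y_l\equiv(\sigma_j-\theta)Z$ modulo $E_l$.
\end{enumerate}
Then the plant is not trackable.
\end{lemma}

\begin{proof}
Suppose that it is. By (i), $g_1,\dots,g_i$ form a basis of $E_i$ for
$i\le l$, so Lemma~\ref{le:flag} gives $[Y_1,E_i]\subset E_i$ on $\mathcal O$.

\emph{Case 1: some $Y_i\theta$ is not identically zero.} Take the least such
$i$ and a point $(x_0,\nu_0)$ where $Y_i\theta\ne0$. Define
$A_0=\sigma_j-\theta$ and $A_{r+1}=(\p_t+f)A_r$. Then $A_r$ is $\sigma_{j+r}$
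plus a function of $x$ and lower derivatives of $\sigma$. Hence there is a
schedule near $t=0$ with $\nu(0)=\nu_0$ and $A_0=\dots=A_{i-1}=0$ at
$(0,x_0)$. We have $g_sA_0\equiv0$ for $s<i$, and
$g_sA_{r+1}=(\p_t+f)g_sA_r-g_{s+1}A_r$. By induction,
\[
g_sA_r\equiv0\quad(s+r<i),\qquad
g_1A_{i-1}=(-1)^{i-1}g_iA_0\ne0\ \text{ at }(0,x_0).
\]
Choose $p_0$ that annihilates $E_l$ but not $Z$. By (ii),
$h_{l+1}\equiv\omega A_0$ modulo $I_l$, with $\omega\ne0$ near $(0,x_0,p_0)$.
Applying $L_0$ repeatedly gives $h_{l+r+1}\equiv\omega A_r$ modulo $I_{l+r}$.
Thus $I_{l+r+1}$ is generated by $I_l$ and $A_0,\dots,A_r$. With $K=l+i$, it
follows that $h_1,\dots,h_K$ vanish at the point, that $L_1I_k\subset I_k$ for
$k<K$, and that $L_1h_K\equiv\omega g_1A_{i-1}$ modulo $I_K$. Since
$\lceil K/2\rceil\le l$, Lemma~\ref{le:obs} gives a contradiction.

\emph{Case 2: $Y_i\theta\equiv0$ for all $i\le l$.} Let $D$ be the vector
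field on $\mathcal O$ that describes the motion of $(x,\nu)$ when $u=0$ and
$\sigma_j=\theta(x,\nu)$. Since $Y_i\theta=0$, the bracket $[D,Y_i]$ equals
$\D Y_i$ evaluated at $\sigma_j=\theta$. So $E_l$ is preserved by brackets
with $D$ and $Y_1$, and is spanned by the fields $\ad_D^sY_1$, $s<l$. As in
Lemma~\ref{le:flag}, it is involutive. Let $S(x,\nu)$ be a local submersion
whose fibers are its leaves. Then $\p_xS\ne0$, because $l<n$. Both $\theta$
and $DS$ are constant on leaves, so they are smooth functions of $S$.

A short integral curve $(x_r,\nu)$ of $D$ defines a reference with $u_r=0$ and
$\sigma_j=\theta(x_r,\nu)$. Since $gS=0$, every nearby solution with this
schedule satisfies
\[
\frac{d}{dt}S(x,\nu)=DS(x,\nu)+O\big(|\theta(x,\nu)-\theta(x_r,\nu)|\big),
\]
whatever its input. Hence $\Delta=S(x,\nu)-S(x_r,\nu)$ obeys
$|\dot\Delta|\le C|\Delta|$, and $|\Delta(t_1)|\le C|\xt(t_2)|$. Small initial
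errors in a fixed direction outside $\ker\p_xS$ then violate \eqref{track}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For a constant schedule, $g_k=(-1)^{k-1}e_k$. So Lemma~\ref{le:flag} shows
that the regular set, which is open, is dense. It also shows that (a) implies
$[e_1,e_k]\in\F_k$ when all points are regular.

Assume (a), and suppose that $k$ is the least index for which $\F_k$ depends
on $v$. Since $V$ is connected, there are a point $(x_0,v^0)$ and a segment
$v=v^0+\sigma v^1$ such that $Z=\p_\sigma e_k$ is not in $\F_k$ at that point.
Define
\[
Y_i=e_i(x,v^0)\quad(i<k),\qquad Y_k=e_k(x,v^0+\sigma_0v^1),\qquad
Y_{k+j}=\D^jY_k,
\]
and $E_i=\spn\{Y_1,\dots,Y_i\}$. By regularity and the choice of $k$, these
fields satisfy the relations in (i) of Lemma~\ref{le:gain}. For $j\ge1$,
\[
Y_{k+j}=\sigma_jZ+Z_j(x,\sigma_0,\dots,\sigma_{j-1})
\]
with smooth $Z_j$. When all $\sigma_i$ vanish, $Y_i=\pm e_i$. So
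$Y_1,\dots,Y_n$ form a basis on a neighborhood $\mathcal N$ of $(x_0,0)$ in
the variables $(x,\sigma_0,\dots,\sigma_{n-k})$.

Let $l$ be the largest index such that $Z\notin E_l$ somewhere in
$\mathcal N$. Then $k\le l<n$; put $j=l+1-k$. On the open subset of
$\mathcal N$ where $Z\notin E_l$, we have $E_{l+1}=E_l+\R Z$, and hence
$Z_j\equiv-\theta Z$ modulo $E_l$ for a smooth function $\theta$. The fields
$Y_1,\dots,Y_l,Z,Z_j$ depend only on $(x,\sigma_0,\dots,\sigma_{j-1})$, so the
same is true of $\theta$. Consequently (ii) holds on an open set of these
variables, for \emph{every} value of $\sigma_j$. This contradicts
Lemma~\ref{le:gain}, and (b) follows.

Clearly (c) implies (a). We show that (b) implies (c) at the end of
Section~\ref{sec:perf}.
\end{proof}

\begin{remark}
Assume that all points are regular and that (b) holds. If the $\F_k$ are
involutive, Frobenius' theorem gives local coordinates, independent of $v$, in
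which $\F_k=\mathcal H_k$. The plant then has the form \eqref{tri}.
Involutivity follows from (b) when $n\le3$. It also holds, for any $n$, as
soon as \emph{one} frozen plant is feedback linearizable \cite{JR}.
\end{remark}

\begin{remark}\label{re:ex}
For $n\ge4$ involutivity can fail. Consider on $\R^4$ the system
\[
\dot x_1=x_2+x_3^2,\qquad\dot x_2=x_3,\qquad
\dot x_3=\tfrac14\tanh x_4,\qquad\dot x_4=u.
\]
The spaces $\F_k$ are spanned successively by $\p_4$, $\p_3$,
$Y=\p_2+2x_3\p_1$ and $[Y,f]=(1-\frac12\tanh x_4)\p_1$. All points are regular
and (b) holds, but $[\p_3,Y]=2\p_1\notin\F_3$. So this plant is trackable, yet
on no open set is it triangular in any coordinates, or feedback linearizable.
Adding integrators at the input gives such an example in every higher
dimension.
\end{remark}

\begin{remark}
It is not enough to examine the frozen plants one at a time. Each frozen plant
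of $\dot x_1=x_2+vu$, $\dot x_2=u$ is a double integrator in suitable
coordinates. Here $\F_1$ depends on $v$, and for the schedule $v=t$ no input
can change $x_1-tx_2$.
\end{remark}

\subsection{Performance Analysis: Feedback Design and $\mathcal L_\infty$
Bounds}\label{sec:perf}

Trackability allows a controller that knows everything. We now show that
little of this information is needed. Fix a nominal value $v^0\in V$, and in
this subsection write $e_i$ for $e_i(\cdot,v^0)$. For $w\in\R^n$, let
$\Phi_w^\tau$ be the flow of $W=\sum_iw_ie_i$. The equation
\begin{equation}\label{coord}
x=\Phi_w^1(x_r)
\end{equation}
defines smooth error coordinates $w=w(x,x_r)$ for $x$ near $x_r$, and $|w|$ is
comparable to $|\xt|$, uniformly for $x_r$ in a compact set. These coordinates
take the place of the triangular ones, which need not exist.

\begin{theorem}\label{th:perf}
Suppose that all points are regular and that (b) holds. Let
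$\mathcal S_x\subset X$ and $\mathcal S_v\subset V$ be compact, and let $U>0$.
There are constants $k_1,\dots,k_n$, $C$ and $\lambda_0$ with the following
property. Let $x_r(t)\in\mathcal S_x$ solve \eqref{plant} on an interval
starting at $0$, with measurable $v(t)\in\mathcal S_v$ and $|u_r|\le U$. Let
$\hat u$ be measurable with $|\hat u-u_r|\le d\le U$. If $\lambda\ge\lambda_0$
and $|\xt(0)|\le\lambda^{-n}$, the control law
\begin{equation}\label{law}
u=\hat u-\sum_{i=1}^nk_i\lambda^iw_i(x,x_r)
\end{equation}
gives, on the whole interval,
\begin{equation}\label{bound}
|\xt(t)|+\frac{|u(t)-\hat u(t)|}{\lambda}
\le C\lambda^{n-1}e^{-\lambda t}|\xt(0)|+\frac{Cd}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\F_s=\R^n$ for $s>n$. By (b), $e_i(\cdot,v)$ is a nonzero multiple of
$e_i$ modulo $\F_{i-1}$, and the factor is positive because $V$ is connected.
Hence, for every $v$,
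\[
g=\psi_0e_1,\qquad[e_i,f]\equiv\psi_ie_{i+1}\pmod{\F_i}\quad(i<n),
\]
with $0<\underline\psi\le\psi_i\le\bar\psi$ on
$\mathcal S_x\times\mathcal S_v$. Starting from $[e_1,\F_s]\subset\F_s$ and
$[f,\F_s]\subset\F_{s+1}$, the Jacobi identity gives by induction
\begin{equation}\label{filt}
[e_i,\F_s]\subset\F_{s+i-1}.
\end{equation}

We use a weighted scaling, as for privileged coordinates \cite{Bel}. Let
$\lambda\ge1$ and $w_i=\lambda^{1/2-i}z_i$, and assume for now that $|z|\le1$.
For a vector $Y=\sum_iY^ie_i$ at $x_r$, let $\|Y\|$ be the Euclidean norm of
$(\lambda^{i-1/2}Y^i)_i$. If $Y$ is a smooth section of $\F_s$, its pullback
satisfies
\begin{equation}\label{pull}
\|(\Phi_w^\tau)^*Y-Y\|\le C\lambda^{s-1}|z|,\qquad0\le\tau\le1,
\end{equation}
for large $\lambda$. To see this, expand the difference as
$\sum_{r=1}^{2n-1}\tau^r\ad_W^rY/r!+O(|w|^{2n})$. Consider a monomial
$w_{i_1}\cdots w_{i_r}$ and put $m=\sum_a(i_a-1)$. The monomial is at most
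$\lambda^{-m-1/2}|z|$ in size. By \eqref{filt} its coefficient lies in
$\F_{s+m}$, and so has norm at most $C\lambda^{s+m-1/2}$. The remainder has
norm at most $C\lambda^{-1/2}|z|$. This proves \eqref{pull}.

Differentiate \eqref{coord} in time and pull back by $\Phi_w^1$. At $x_r$ this
gives
\begin{align*}
\sum_i\dot w_i\int_0^1(\Phi_w^\tau)^*e_i\,d\tau
&=(\Phi_w^1)^*(f+ug)-(f+u_rg)\\
&=\sum_iw_i\int_0^1(\Phi_w^\tau)^*[e_i,f]\,d\tau
+u\big((\Phi_w^1)^*g-g\big)+(u-u_r)g.
\end{align*}
The law \eqref{law} reads $u=\hat u-\lambda^{1/2}k^\top z$, so
$|u|\le C\lambda^{1/2}$. By \eqref{pull}, the scaled components of the left
side are $(I+O(\lambda^{-1/2}))\dot z$. Applying \eqref{pull} also to
$[e_i,f]\in\F_{i+1}$ and $g\in\F_1$, we obtain for large $\lambda$
\begin{equation}\label{zdot}
\dot z=\lambda A(t)z+O\big(\lambda^{1/2}(|z|+d)\big),\qquad
(Az)_1=-\psi_0k^\top z,\quad(Az)_{i+1}=\psi_iz_i.
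\end{equation}

The gains are chosen by ordinary backstepping for $z'=Az$. Put $\zeta_n=z_n$,
$\zeta_i=z_i+c_{i+1}\zeta_{i+1}$ for $1\le i<n$, $\zeta_0=0$, and
$k^\top z=c_1\zeta_1$. Then $\zeta_i'$ equals
$\psi_{i-1}(\zeta_{i-1}-c_i\zeta_i)$ plus a term bounded by $M_i|\zeta|$,
where $M_i$ depends only on $\bar\psi$ and $c_{i+1},\dots,c_n$. Hence
\[
\zeta^\top\zeta'\le
\sum_{i=1}^n(\bar\psi+M_i^2+n-\underline\psi c_i)\zeta_i^2\le-2|\zeta|^2
\]
if $c_n,\dots,c_1$ are chosen large enough, in this order. For large $\lambda$,
\eqref{zdot} now gives
$\zeta^\top\dot\zeta\le-\lambda|\zeta|^2+C\lambda^{1/2}d|\zeta|$, and so
\[
|z(t)|\le C\lambda^{n-1/2}e^{-\lambda t}|\xt(0)|+C\lambda^{-1/2}d .
\]
The right side is $O(\lambda^{-1/2})$, so $|z|$ never reaches $1$ if
$\lambda_0$ is large. Finally, both $|\xt|$ and $|u-\hat u|/\lambda$ are at
most $C\lambda^{-1/2}|z|$, which gives \eqref{bound}.
\end{proof}

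The law \eqref{law} uses neither $v$ nor its derivatives, and the schedule may
jump. Apart from the nominal model, the plant enters the design only through
bounds. One may even take $\hat u=0$: a plant that starts on the reference
then stays within $CU/\lambda$ of it, with an input that is bounded uniformly
in $\lambda$. The price of a large $\lambda$ is the smaller set of admissible
initial errors.

It remains to show that (b) implies (c) in Theorem~\ref{th:main}. Divide
$[t_1,t_2)$ into consecutive intervals of lengths
$T_s=(t_2-t_1)/((s+1)(s+2))$, $s=0,1,\dots$. On the $s$th interval apply
\eqref{law} with $\hat u=u_r$ and gain $\lambda_s=2^s\lambda$. For large
$\lambda$ we have $C\lambda_s^{n-1}e^{-\lambda_sT_s}\le4^{-n}$ for all $s$. If
$|\xt(t_1)|\le\lambda^{-n}$, then by induction the $s$th interval starts with
an error of at most $4^{-ns}|\xt(t_1)|\le\lambda_s^{-n}$. On that interval
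\eqref{bound} gives $|\xt|+|u-u_r|\le C\lambda^n2^{-ns}|\xt(t_1)|$. This
proves (c), and completes the proof of Theorem~\ref{th:main}.

\subsection{Interpolation with a Strict Feedback Piece}

We return to \eqref{mix} and ask which pieces can be combined with a strict
feedback system. Here no rank condition has to be assumed, and the conclusion
holds at every point.

\begin{theorem}\label{th:max}
Let $X$ be a product of open intervals. In \eqref{mix}, let $R\ge2$ and let
the scheduling variable be the weight vector itself, ranging over $\rho_j>0$,
$\sum_j\rho_j=1$. Assume, as always, that the interpolated $g$ does not
vanish. Suppose that the first piece has the form \eqref{tri} with
$\p_{i+1}f_i^1>0$ and $g_n^1>0$; for instance, it may be in strict feedback
form with positive gains. Then the plant is trackable if and only if, for all
$j$ and all $i<n$,
\[
f_i^j=f_i^j(x_1,\dots,x_{i+1}),\qquad\p_{i+1}f_i^j\ge0,\qquad
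g_i^j=0,\qquad g_n^j\ge0.
\]
\end{theorem}

\begin{proof}
If the conditions hold, the plant has the form \eqref{tri}, because
$\rho_1>0$. Then all points are regular and $\F_k=\mathcal H_k$, so (b) holds.

Conversely, let the plant be trackable. The first piece satisfies the rank
condition. So each point of $X$ has a neighborhood $X'$ such that all points
of $X'\times V'$ are regular, for some open ball $V'$ of weights near
$(1,0,\dots,0)$. By Theorem~\ref{th:main} there are spaces $\F_k(x)$ on $X'$
with $g\in\F_1$ and $[\F_k,f]\subset\F_{k+1}$ for all $\rho\in V'$. These
relations are affine in $\rho$, so they hold for each piece. For the first
piece they give $\mathcal H_k\subset\F_k$, and hence $\F_k=\mathcal H_k$. For
the other pieces they now say that $g_i^j=0$ for $i<n$ and that
$\p_sf_i^j=0$ for $s>i+1$.

It remains to check the signs. For each $x$, the interpolated gains
$\sum_j\rho_jg_n^j$ and $\pi_i=\sum_j\rho_j\p_{i+1}f_i^j$ are positive for
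$\rho$ near $(1,0,\dots,0)$. The first of them never vanishes, by assumption.
Suppose that some $\pi_i$ vanishes, at $(x_0,\rho^*)$ say, and take the
largest such $i$. On the line $\rho=(1-\sigma)\rho^*+\sigma(1,0,\dots,0)$ we
have, for $x$ near $x_0$,
\[
\pi_i=\omega(x)(\sigma-\theta(x)),\qquad\omega(x_0)>0,\quad\theta(x_0)=0.
\]
Lemma~\ref{le:gain} then applies with $j=0$, $l=n-i$, $Y_s=\p_{n+1-s}$ and
$Z=-\omega\p_i$, a contradiction. So all interpolated gains are positive.
Letting $\rho$ tend to each vertex gives the stated inequalities.
\end{proof}

In particular, if an arbitrarily small nontriangular perturbation of a strict
feedback system is added to it as a second piece, then trackability is lost,
even for controllers that know both pieces and the whole schedule.

\section{Conclusions}

For smooth single-input plants with a nonvanishing input field, we have
determined the structure needed to track every trajectory locally and
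arbitrarily fast under every schedule. A rank condition must hold on an open
dense set. When it holds throughout, the plant is trackable exactly when its
controllability spaces are independent of the schedule and invariant under the
input field. This gives the triangular form in dimension at most three, or
when one frozen plant is feedback linearizable, and a strictly larger class in
general. On the whole class, a local backstepping law achieves any rate
without measuring the schedule.

The necessity results concern the full state, small transients, and references
and schedules with no prescribed bound on their speed. They do not cover
output tracking with stable zero dynamics, or plants with several inputs. Outside the
setting of Theorem~\ref{th:max}, they also do not decide trackability at the
points where the rank condition fails.

\begin{thebibliography}{99}

\bibitem{KKK}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~Kokotovi\'c, \emph{Nonlinear and
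Adaptive Control Design}. New York: Wiley, 1995.

\bibitem{OP}
R.~Ord\'o\~nez and K.~M. Passino, ``Adaptive control for a class of nonlinear
systems with a time-varying structure,'' arXiv:math/0007168, 2000.

\bibitem{BR}
C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global
approximation-free control scheme with prescribed performance for unknown pure
feedback systems,'' \emph{Automatica}, vol.~50, pp.~1217--1226, 2014.

\bibitem{CA}
K.~Chen and A.~Astolfi, ``Adaptive control for systems with time-varying
parameters,'' \emph{IEEE Trans. Automat. Control}, vol.~66, pp.~1986--2001,
2021.

\bibitem{KAK}
I.~Karafyllis, A.~Aslanidis, and M.~Krsti\'c, ``Partial-state deadzone-adapted
disturbance suppression control for strict-feedback systems,''
arXiv:2610.05797, 2026.

\bibitem{Wei}
K.~Wei, ``Quadratic stabilizability of linear systems with structural
independent time-varying uncertainties,'' \emph{IEEE Trans. Automat. Control},
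vol.~35, pp.~268--277, 1990.

\bibitem{PAG}
F.~Picchiotti, T.~Alves Lima, and A.~Girard, ``Fixed-time and arbitrarily fast
exponential stabilization of discrete-time switched linear systems,''
arXiv:2604.26455, 2026.

\bibitem{ZT}
M.~Zamani and P.~Tabuada, ``Backstepping design for incremental stability,''
\emph{IEEE Trans. Automat. Control}, vol.~56, pp.~2184--2189, 2011.

\bibitem{MS}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex
and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans.
Automat. Control}, vol.~62, pp.~3046--3053, 2017.

\bibitem{GB}
J.-P. Gauthier and G.~Bornard, ``Observability for any $u(t)$ of a class of
nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~26,
pp.~922--926, 1981.

\bibitem{GK}
J.-P. Gauthier and I.~Kupka, ``Observability and observers for nonlinear
systems,'' \emph{SIAM J. Control Optim.}, vol.~32, pp.~975--994, 1994.

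\bibitem{Krener}
A.~J. Krener, ``The high order maximal principle and its application to
singular extremals,'' \emph{SIAM J. Control Optim.}, vol.~15, pp.~256--293,
1977.

\bibitem{Suss}
H.~J. Sussmann, ``Lie brackets and local controllability: A sufficient
condition for scalar-input systems,'' \emph{SIAM J. Control Optim.}, vol.~21,
pp.~686--713, 1983.

\bibitem{BM1}
K.~Beauchard and F.~Marbach, ``Quadratic obstructions to small-time local
controllability for scalar-input differential systems,'' arXiv:1705.07991,
2017.

\bibitem{BM2}
K.~Beauchard and F.~Marbach, ``A unified approach of obstructions to
small-time local controllability for scalar-input systems,''
arXiv:2205.14114, 2022.

\bibitem{Goh}
B.~S. Goh, ``Necessary conditions for singular extremals involving multiple
control variables,'' \emph{SIAM J. Control}, vol.~4, pp.~716--731, 1966.

\bibitem{ZB}
M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}. Boston:
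Birkh\"auser, 1994.

\bibitem{PQS}
P.~Pol\'a\v{c}ik, P.~Quittner, and P.~Souplet, ``Singularity and decay
estimates in superlinear problems via Liouville-type theorems, I,''
\emph{Duke Math. J.}, vol.~139, pp.~555--579, 2007.

\bibitem{JR}
B.~Jakubczyk and W.~Respondek, ``On linearization of control systems,''
\emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, vol.~28, pp.~517--522, 1980.

\bibitem{Bel}
A.~Bella\"iche, ``The tangent space in sub-Riemannian geometry,'' in
\emph{Sub-Riemannian Geometry}, pp.~1--78. Basel: Birkh\"auser, 1996.

\end{thebibliography}

\end{document}
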